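\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Red}{\operatorname{Red}}

\begin{document}

\title{An Index Formula for Generating Random Bits from a Loaded Die That Satisfies One Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many exactly unbiased bits can be generated from $n$ rolls of an $m$-sided die, $m\geq3$, whose unknown positive probabilities satisfy one known equation. Without the equation, the best algorithm falls short of the entropy by $\frac{m-1}{2}\log n+O(1)$ bits. We treat every irreducible polynomial equation with rational coefficients, other than an equality of two monomials of the same degree. At almost every die on a hypersurface that it defines, the optimal loss is
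$(\frac{m-1}{2}-\frac{\nu}{4})\log n+O(\log\log n)$.
Here $\nu=0$ if the equation holds again after the probabilities are raised to some common power greater than one and normalized. Otherwise $\nu$ is the Morse index of the equation in logarithmic coordinates. One scheme attains this loss at all these dice simultaneously. For example, at almost every die, knowing the rational probability of one face lowers the coefficient to $m/4$ if that face is the most likely one, and does not lower it otherwise.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} this paper, we ask what partial knowledge of a loaded die is worth when the die is used to generate random bits. We may know its mean, or the probability of some event, or the bias of one of the coins from which it is built. Each such fact is an equation in the probabilities of the faces.

The subject began with von Neumann \cite{Neumann}, who obtained fair bits from a coin of unknown bias. Elias \cite{Elias} and Peres \cite{Peres} gave algorithms whose rates tend to the entropy. Juels et al.\ \cite{Juels} treated dice by Elias's method. Zhou and Bruck \cite{ZB} split a die into a tree of coins and showed that any algorithm for coins can then be used for dice; see \cite{Pae,Garivier} for later work on these trees and on Peres's recursion.

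When nothing is known about the die, the problem is solved. Elias's algorithm is optimal for every input length $n$ \cite{Juels,PaeLoui}. Seroussi and Weinberger \cite{SW} showed that its expected output falls short of the entropy by $\frac{m-1}{2}\log n+O(1)$ bits, and they extended this to Markov sources. They also showed that outside a set of dice of measure zero, even complete knowledge of the die does not help. However, the dice that satisfy a given equation form a set of measure zero, so their result leaves our question open. In data compression the loss is $\frac12\log n$ per free parameter \cite{Rissanen}, which suggests that one equation should save $\frac12\log n$ bits.

We determine the saving, up to $O(\log\log n)$, at almost every die of every connected real-analytic hypersurface of dice with positive probabilities. Two cases follow from known arguments. If the hypersurface satisfies no rational polynomial equation, nothing is saved. If it equates two monomials of the same degree, $\frac12\log n$ is saved. In all the remaining cases, we prove that the saving is
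$$\frac{\nu}{4}\log n,\qquad \nu\in\{0,1,\ldots,m-2\}.$$

The integer $\nu$ depends on the die in two ways. The first is local: a direction in which the hypersurface bends saves $\frac14\log n$ bits if it bends to one side, and nothing if it bends to the other. The second is global: if a die proportional to $(p_1^\sigma,\ldots,p_m^\sigma)$ with $\sigma>1$ satisfies the same equation, the whole saving disappears. This happens although that die is easily distinguished from the true one.

The rest of the paper is organized as follows. Section \ref{sec:existing} reviews existing algorithms and settles the two easy cases. Section \ref{sec:main} defines $\nu$, states the results, and constructs a kernel that is used in both proofs. Section \ref{sec:scheme} presents the scheme, and Section \ref{sec:opt} proves its optimality. Section \ref{sec:conclusion} concludes.

\section{Existing Algorithms for Loaded Dice}
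\label{sec:existing}

A die is a probability vector $p=(p_1,\ldots,p_m)$ with positive entries. Let $X$ consist of $n$ independent rolls. A function $\Psi:\{1,\ldots,m\}^n\to\{0,1\}^*$ is an \emph{extractor} for a set $\Theta$ of dice if
$$P[\Psi(X)=y]=P[\Psi(X)=y']\quad\text{whenever $p\in\Theta$ and $|y|=|y'|$.}$$
Its \emph{redundancy} at $p$ is $\Red(\Psi,p)=nH(p)-\E|\Psi(X)|$.

We write $\log$ for the binary logarithm and put
$$D=m-1,\qquad d=m-2,\qquad L=\ln n.$$
Throughout, $m\geq3$ is fixed and $n$ is large. The letter $C$ denotes positive constants that do not depend on $n$.

\subsection{Elias Algorithm}

The \emph{type} $T(x)\in\Z^D$ of a sequence $x$ counts the occurrences of the first $D$ faces. Let $N_T$ be the number of sequences of type $T$. For $u\in\Z^D$, define
$$p^u=\prod_{i=1}^D(p_i/p_m)^{u_i}=e^{-h(u)},\qquad h(u)=\lambda\cdot u,\qquad \lambda_i=\ln(p_m/p_i).$$
A sequence of type $T$ has probability $p_m^np^T$. We call $h(u)$ the \emph{depth} of $u$, so deeper types have less probable sequences.

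A type is \emph{typical} for $p$ if $|T_i-np_i|\leq\sqrt nL$ for all $i\leq D$. By Hoeffding's inequality, $T(X)$ is atypical with probability $O(e^{-2L^2})$. We also use the standard estimates
\begin{equation}\label{eq:types}
\max_T P[T(X)=T]=O(n^{-D/2}),\qquad H(T(X))=\tfrac D2\log n+O(1).
\end{equation}

Given $N$ disjoint events of equal probability, Elias's rule divides them into sets according to the binary expansion of $N$. It labels a set of size $2^j$ with all the strings of length $j$. The mean label length is at least $\log N-2$ \cite[proof of Theorem 2]{SW}. Elias's algorithm applies this rule to the sequences of each type. For any $\Psi$ we have
\begin{equation}\label{eq:gain}
\Red(\Psi,p)=H(T(X))-\E\big[\,|\Psi(X)|-\log N_{T(X)}\big],
\end{equation}
so Elias's algorithm has redundancy $\frac D2\log n+O(1)$. We call the quantity in brackets the \emph{gain}.

\subsection{Binarization Trees}

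The scheme of \cite{ZB} places the faces at the leaves of a binary tree. Each internal node acts as a coin, and the outputs of a binary algorithm at the nodes are concatenated. The result is an extractor for all dice. Knowing the bias at one node, or knowing that two nodes have the same bias, imposes one equation on $p$.

\subsection{Properties}

From now on, $\Theta$ is a connected real-analytic hypersurface in the open simplex, so it has dimension $d$. ``Almost every'' refers to its surface measure. A Laurent polynomial $A=\sum_uA(u)z^u$ in $D$ variables is evaluated at a die by replacing $z^u$ with $p^u$. For a function $\Psi$, put
$$A_y=\sum_{x:\Psi(x)=y}z^{T(x)}.$$
Then $\Psi$ is an extractor if and only if $A_y-A_{y'}$ vanishes on $\Theta$ whenever $|y|=|y'|$.

Call $\Theta$ \emph{algebraic} if some nonzero polynomial with rational coefficients vanishes on it. If $\Theta$ is not algebraic, every extractor has $A_y=A_{y'}$. Hence $2^{|\Psi(x)|}\leq N_{T(x)}$, and the optimal redundancy is $\frac D2\log n+O(1)$. This is the linear independence argument of \cite{ZBMarkov,SW}.

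\begin{Lemma}\label{lem:div}
If $\Theta$ is algebraic, there is an integer polynomial $g$, irreducible over $\mathbb Q$, that vanishes on $\Theta$. It divides every rational Laurent polynomial that vanishes on $\Theta$.
\end{Lemma}

\begin{IEEEproof}
If a product of analytic functions vanishes on the connected manifold $\Theta$, then one factor does. This gives $g$. A polynomial that is not divisible by $g$ is coprime to $g$, also over $\mathbb C$. Their common zeros then have dimension at most $D-2$ and cannot contain $\Theta$.
\end{IEEEproof}

Call $\Theta$ \emph{multiplicative} if $p^u=1$ on $\Theta$ for some $u\neq0$. We may take $u$ primitive, and then $g$ is $z^u-1$ up to a monomial factor. Sequences whose types agree modulo $\Z u$ are equiprobable. By Lemma \ref{lem:div}, each such class contributes equally many sequences to all outputs of a given length. So Elias's rule on these classes is optimal up to $O(1)$. Its redundancy is, up to $O(1)$, the entropy of $T(X)$ modulo $\Z u$, which is $\frac d2\log n+O(1)$.

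In the rest of the paper, $\Theta$ is algebraic and not multiplicative.

\section{Dice That Satisfy One Equation}
\label{sec:main}

\subsection{An Example}

Consider a three-sided die with $p_3=\frac12$. In a binarization tree that separates face $3$ first, the root coin is fair. We cannot simply output all the root tosses and append the Elias output of the other coin. For $n=2$, every output of length three would then start with the same two bits.

The equation can still be used. For $n=1$, the events $\{3\}$ and $\{1,2\}$ give a fair bit, while Elias's algorithm gives nothing. In general, a sequence containing a $3$ is exactly as probable as two deeper sequences together. Repeating this exchange $t$ times spreads its probability like a random walk, over about $\sqrt t$ neighboring types. We can take about $\sqrt n$ steps before leaving the typical types. This suggests that about $n^{1/4}$ types can be pooled, for a gain of $\frac14\log n$ bits.

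For a general equation, the exchange has coefficients of both signs, and it spreads probability only in some directions. The index defined next counts those directions.

\subsection{The Index Formula}

Write $g=\sum_{b\in E}g_bz^b$ with all $g_b\neq0$. For $p\in\Theta$, define
$$G(\xi)=\sum_{b\in E}g_bp^be^{b\cdot\xi},\qquad
\gamma(\eta)=G(-\eta\lambda)=\sum_{b\in E}g_b(p^b)^{1+\eta}.$$
Thus $G$ is the equation in logarithmic coordinates centered at $p$. The number $\gamma(\eta)$ is the value of $g$ at the die proportional to $(p_i^{1+\eta})$, and $\gamma(0)=0$. Let $Q_p$ be the quadratic form $\nabla^2G(0)$ restricted to $\nabla G(0)^\perp$. We call $p$ \emph{generic} if
\begin{enumerate}
\item the numbers $p^b$, $b\in E$, are distinct;
\item $\gamma'(0)\neq0$;
\item the rank of $Q_q$ is constant for $q\in\Theta$ near $p$.
\end{enumerate}

\begin{Lemma}
The generic dice form an open subset of $\Theta$ of full measure.
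\end{Lemma}

\begin{IEEEproof}
Openness is clear. Condition 1 fails only on a proper analytic subset, since $\Theta$ is not multiplicative. Some partial derivative of $g$ is not divisible by $g$, so by Lemma \ref{lem:div} we have $\nabla G(0)\neq0$ almost everywhere.

Suppose that $\gamma'(0)=0$ on all of $\Theta$. Take a die that satisfies condition 1 and has $\nabla G(0)\neq0$. Near this die, $\Theta$ is the zero set of $g$, and the vector field $\lambda$ in logarithmic coordinates is tangent to it. Hence $\gamma$ vanishes near $0$. This is impossible, because distinct exponentials are linearly independent. So condition 2 also fails only on a proper analytic subset.

Finally, where $\nabla G(0)\neq0$, the rank of $Q_p$ is two less than the rank of the Hessian bordered by the gradient. That rank is maximal outside a proper analytic subset.
\end{IEEEproof}

For generic $p$, choose the sign of $g$ so that $\gamma'(0)>0$. The \emph{index} $\iota(p)$ is the number of negative eigenvalues of $Q_p$. We say that $p$ \emph{returns} if $\gamma(\eta)=0$ for some $\eta>0$. The corresponding die need not lie in $\Theta$ itself. Multiplying $g$ by a monomial $z^u$ changes neither notion. Put
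$$\nu(p)=\begin{cases}0&\text{if $p$ returns,}\\ \iota(p)&\text{otherwise.}\end{cases}$$

\begin{Theorem}\label{thm:scheme}
Let $\Theta$ be a connected real-analytic hypersurface of $m$-sided dice that is algebraic and not multiplicative. There is a sequence of extractors $\Psi_n$ for $\Theta$ such that, at every generic $p\in\Theta$,
$$\Red(\Psi_n,p)\leq\Big(\frac{m-1}{2}-\frac{\nu(p)}4\Big)\log n+O(\log\log n).$$
\end{Theorem}

\begin{Theorem}\label{thm:opt}
For the same $\Theta$ and every generic $p\in\Theta$, every extractor $\Psi$ for $\Theta$ with input length $n$ satisfies
$$\Red(\Psi,p)\geq\Big(\frac{m-1}{2}-\frac{\nu(p)}4\Big)\log n-O(\log\log n).$$
\end{Theorem}

The implied constants depend only on $\Theta$ and $p$. The proofs are given in Sections \ref{sec:scheme} and \ref{sec:opt}. For linear equations, such as a known mean or a known coin in a binarization tree, the index is explicit.

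\begin{Corollary}
(a) Let $\Theta$ be given by $\sum_ic_ip_i=0$, where the integers $c_i$ take both signs and at least three are nonzero. For generic $p$, choose the overall sign so that $\sum_ic_ip_i\ln p_i>0$. If $\sum_ic_ip_i^\sigma=0$ for some $\sigma>1$, then $\nu(p)=0$. Otherwise,
$$\nu(p)=|\{i:c_i<0\}|-1.$$

(b) Let $\Theta$ be given by $p_m=a$, with $a\in(0,1)$ rational. At almost every $p\in\Theta$, the optimal redundancy is $\frac m4\log n+O(\log\log n)$ if face $m$ is the most likely face, and $\frac{m-1}2\log n+O(\log\log n)$ otherwise.
\end{Corollary}

\begin{IEEEproof}
(a) The polynomial is irreducible and has at least three terms, so $\Theta$ is not multiplicative. For the form $\sum_ic_ip_i\xi_i^2$ on $\R^m$, the vector $\mathbf 1$ is isotropic and is not in the kernel. Up to a positive factor, $Q_p$ is the induced form on $\mathbf 1^\perp/\R\mathbf 1$, where orthogonality refers to this form. Passing to this quotient removes one positive and one negative eigenvalue.

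(b) Up to a constant factor, $\gamma(\eta)=1-a-a\sum_{i<m}(p_i/a)^{1+\eta}$. If face $m$ is the most likely, this function is increasing, and (a) gives $\nu=m-2$. If some $p_i>a$, it tends to $-\infty$. In that case, a positive derivative at $0$ forces a return. A negative derivative forces a change of sign, after which only one $c_i$ is negative. Either way $\nu=0$.
\end{IEEEproof}

\subsection{A Gaussian Kernel}

Both proofs use superpositions of the functions $e^{\xi\cdot u}$, where $\xi$ is a complex zero of $G$. We need superpositions that are almost positive.

Fix a generic $p$. Let the columns of the $D\times d$ matrix $J$ be a basis of $\nabla G(0)^\perp$, and put $w(u)=J^{\mathsf T}u$. Since $\gamma'(0)\neq0$, the pair $(w,h)$ is a linear coordinate system on $\R^D$. The implicit function theorem gives a holomorphic function $\psi$ near $0\in\mathbb C^d$, real on real arguments, with
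\begin{equation}\label{eq:chart}
G(J\zeta-\psi(\zeta)\lambda)=0,\qquad\psi(0)=0,\qquad\nabla\psi(0)=0.
\end{equation}
Its Hessian at $0$ is $-J^{\mathsf T}\nabla^2G(0)J/\gamma'(0)$. Choose $J$ so that this matrix is diagonal with entries $\varepsilon_j\in\{1,0,-1\}$, where $\varepsilon_j=1$ exactly for $j\leq\iota=\iota(p)$. Then
\begin{equation}\label{eq:psi}
\psi(\zeta)=\tfrac12\sum_j\varepsilon_j\zeta_j^2+O\Big(|\zeta|\sum_j|\varepsilon_j||\zeta_j|^2\Big).
\end{equation}

The form of the remainder follows from a classical argument \cite{HN}. By condition 3, the real map $\nabla\psi$ has constant rank, so locally its image and its zero set are manifolds. At any point of the zero set, the tangent space is the kernel of the Hessian. By symmetry of the Hessian, this kernel is the normal space of the image at $0$, which does not depend on the point. Hence $\nabla\psi$ and $\psi$ vanish near $0$ on the span of the coordinates with $\varepsilon_j=0$. Every monomial of the Taylor series of $\psi$ therefore has degree at least two in the other coordinates, which proves \eqref{eq:psi}.

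\begin{Lemma}\label{lem:contour}
Let $A$ be holomorphic near the polydisc $\{|\xi_j|\leq2L\}\subset\mathbb C^d$ and equal to $1+O(1/L)$ on it. Then, uniformly in $w\in\R^d$,
$$(2\pi)^{-d/2}\int_{[-L,L]^d}e^{i\xi\cdot w-\xi\cdot\xi/2}A(\xi)\,d\xi=(1+O(1/L))e^{-|w|^2/2}+O(e^{-L^2/4}).$$
\end{Lemma}

\begin{IEEEproof}
Shift the cube by $iw'$, where $w'=w\min(1,L/|w|)$. At the point $\xi+i\theta w'$, with $\xi$ real and $0\leq\theta\leq1$, the exponential has modulus
$$\exp\big(-|\xi|^2/2+\theta^2|w'|^2/2-\theta w'\cdot w\big)\leq e^{-|\xi|^2/2}.$$
So the side faces in Cauchy's theorem contribute $O(L^de^{-L^2/2})$. If $|w|\leq L$, the shifted integrand is $e^{-|w|^2/2}e^{-|\xi|^2/2}(1+O(1/L))$. If $|w|>L$, it is $O(e^{-L^2/2}e^{-|\xi|^2/2})$. Both cases give the claim.
\end{IEEEproof}

For widths $0<\sigma_j\leq L^{-4}$, define
$$K(w,t)=\int_{|v_j|\leq2L\sigma_j}e^{iv\cdot w-t\psi(iv)}\prod_{j=1}^d\frac{e^{-v_j^2/2\sigma_j^2}}{\sqrt{2\pi}\,\sigma_j}\,dv.$$
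This function is real, by the symmetry $v\mapsto-v$.

\begin{Lemma}\label{lem:kernel}
Suppose that $t\varepsilon_j\sigma_j^2\leq\frac12$ for all $j$. Put
$$V_j=\sigma_j^{-2}-t\varepsilon_j,\qquad\Gamma(w,t)=\prod_j(\sigma_j^2V_j)^{-1/2}e^{-w_j^2/2V_j}.$$
Then $K(w,t)=(1+O(1/L))\Gamma(w,t)+O(e^{-L^2/4})$, uniformly in $w$ and $t$.
\end{Lemma}

\begin{IEEEproof}
The hypothesis gives $\sigma_j^2V_j\geq\frac12$ and $|t\varepsilon_j|\leq V_j$. Substitute $\xi_j=\sqrt{V_j}v_j$. The new domain contains $[-L,L]^d$. Both on this domain and on the polydisc of Lemma \ref{lem:contour}, we have $|v|=O(L^{-3})$. So by \eqref{eq:psi} the full exponent is
$$i\sum_j\xi_jw_j/\sqrt{V_j}-\xi\cdot\xi/2+O(L^{-3}|\xi|^2).$$
The part of the integral outside the cube is $O(e^{-L^2/4})$, and Lemma \ref{lem:contour} applies to the rest.
\end{IEEEproof}

\section{A Scheme Based on Equivalent Patterns}
\label{sec:scheme}

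A \emph{pattern} is a Laurent polynomial $P$ with nonnegative integer coefficients. A \emph{copy of $P$ at $T$} is a set of sequences that contains exactly $P(u)$ sequences of type $T+u$ for every $u$. Call two patterns \emph{equivalent} if their difference is a multiple of $g$. Copies of equivalent patterns at the same $T$ are equiprobable under every die in $\Theta$, so Elias's rule can be applied to them. We will construct about $n^{\iota/4}$ equivalent patterns that draw mostly on different types.

Let $\Theta^\circ$ be the set of generic dice that do not return and have $\iota\geq1$. For $p\in\Theta^\circ$, multiply $g$ by a monomial so that $0\in E$ and $h(b)>0$ for all other $b\in E$. Then
\begin{equation}\label{eq:gamma}
\gamma(0)=0,\qquad\gamma'(0)>0,\qquad\gamma>0\text{ on }(0,\infty),\qquad\gamma(\infty)=g_0\geq1.
\end{equation}
These properties persist for nearby dice of $\Theta$. So $\Theta^\circ$ is open, and $\iota$ is locally constant on it.

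In the next three lemmas, $p$ ranges over a compact set $\mathcal C\subset\Theta^\circ$, and all constants are uniform on $\mathcal C$. Indeed, $\mathcal C$ has a finite cover by neighborhoods on each of which the normalization of $g$ is fixed, the coordinates $(w,h)$ and their inverse are bounded, and $\psi$ is bounded on a fixed polydisc.

\subsection{Rounding}

The first lemma turns a positive real solution of the recurrence defined by $g$ into integers that satisfy the corresponding inequality. It is where the absence of a return is used. It is in the spirit of Poincar\'e's theorem that a real polynomial without positive roots has a nonzero multiple with nonnegative coefficients \cite{Poincare}.

\begin{Lemma}\label{lem:round}
There are constants $\alpha\in(0,\frac12)$, $\kappa>0$ and $M$ for which the function
$$f(\tau)=M\tau\exp(-\tau^{-\alpha})$$
has the following property. Let the positive numbers $\tau_b$, $b\in E$, satisfy $\sum_bg_b\tau_b=0$ and $|\tau_b/\tau_0-p^b|\leq\kappa$. Then $S=\sum_bg_b\lfloor f(\tau_b)\rfloor$ satisfies
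$$0\leq S\leq C\tau_0^{1-\alpha},\qquad\text{and}\qquad S\geq1\ \text{ if }\tau_0\geq1.$$
\end{Lemma}

\begin{IEEEproof}
Put $r_b=\tau_b/\tau_0$, $s_b=(r_b^{-\alpha}-1)/\alpha$ and $\eta=\alpha\tau_0^{-\alpha}$. Then $f(\tau_b)=f(\tau_0)r_be^{-\eta s_b}$, so
$$\sum_bg_bf(\tau_b)=f(\tau_0)\tilde\gamma(\eta),\qquad\tilde\gamma(\eta)=\sum_bg_br_be^{-\eta s_b}.$$
We have $\tilde\gamma(0)=0$, $r_0=1$ and $s_0=0$. As $\alpha,\kappa\to0$, we have $r_b\to p^b$ and $s_b\to h(b)>0$ for $b\neq0$. Thus $\tilde\gamma$ and $\tilde\gamma'$ converge uniformly on $[0,\infty)$ to $\gamma$ and $\gamma'$. By \eqref{eq:gamma}, we can fix $\alpha$ and $\kappa$ so that
$$\min(\eta,1)/C\leq\tilde\gamma(\eta)\leq C\eta\qquad(\eta\geq0).$$

Let $q=\sum_b|g_b|$. Choose $\tau_*\in(0,1)$ so that $r_be^{-\eta s_b}\leq1/q$ whenever $b\neq0$ and $\tau_0\leq\tau_*$. For such $\tau_0$ and $b$ we have $q\lfloor f(\tau_b)\rfloor\leq\lfloor f(\tau_0)\rfloor$. Since $g_0\geq1$, it follows that $0\leq S\leq qM\tau_0$.

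For $\tau_0\geq\tau_*$, the unrounded sum lies between $M/C$ and $CM\tau_0^{1-\alpha}$, with $C$ independent of $M$. Rounding changes it by at most $q$. Taking $M\geq C(q+1)$ completes the proof.
\end{IEEEproof}

\subsection{Construction of the Patterns}

Put $R=\lfloor n^{1/4}L^{-5}\rfloor$.

\begin{Lemma}\label{lem:patterns}
There are equivalent patterns $P_a$, $a\in\{0,\ldots,R-1\}^\iota$, with all exponents of size $O(R^2L^2)$, such that $\mu(u)=p^u\sum_aP_a(u)$ and $Z=\sum_u\mu(u)$ satisfy
\begin{equation}\label{eq:mu}
\max_u\mu(u)\leq L^C,\qquad Z\geq R^d/C,\qquad\sum_u\mu(u)|h(u)|\leq CZ\ln L.
\end{equation}
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: real solutions.} Use the kernel with $\sigma_j=L^{-4}$ for $j\leq\iota$ and $\sigma_j=1/(RL^2)$ for $j>\iota$. Regard $\Z^\iota$ as lying in the first $\iota$ coordinates of $\R^d$. Define
$$H_a(u)=n^{-2m}+\sum_{c\in a+R\Z^\iota}\omega_c\,K(c-w(u),-h(u)),\qquad\omega_c=e^{-|c|^2/2R^2L^2}.$$
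The weights in this sum add up to $O(L^\iota)$. By \eqref{eq:chart}, $H_a$ is a superposition of functions $e^{-\xi\cdot u}$ with $G(\xi)=0$. Hence
\begin{equation}\label{eq:rec}
\sum_bg_bp^bH_a(u-b)=0.
\end{equation}

We work in the slab $-L^2\leq h\leq3R^2L^2$. There Lemma \ref{lem:kernel} applies, with $L^8/2\leq V_j\leq2R^2L^4$. It gives
\begin{equation}\label{eq:H}
H_a=(1+O(1/L))\Big(n^{-2m}+\sum_{c\in a+R\Z^\iota}\omega_c\Gamma(c-w,-h)\Big).
\end{equation}
In particular, $0<H_a\leq L^C$. If a term $\Gamma$ is at least $e^{-L^2/4}$, then $|c_j-w_j|=O(L\sqrt{V_j})$ for all $j$. A bounded change of $u$ then changes its logarithm by $O(L^{-3})$. Smaller terms are negligible beside $n^{-2m}$. Therefore, for points of the slab,
\begin{equation}\label{eq:slow}
H_a(u-b)/H_a(u)=1+O(1/L).
\end{equation}

With $\delta_n=e^{-L^2/5}$, we also have
\begin{align}
H_a&=n^{-2m}+O(\delta_n)&&\text{if }|w|_\infty\geq RL^4/2,\label{eq:side}\\
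H_a&=H_0+O(\delta_n)&&\text{if }h\geq R^2L^2.\label{eq:bottom}
\end{align}
For \eqref{eq:side}, apply Lemma \ref{lem:kernel} and note that $|c|_\infty$ or $|c-w|_\infty$ is at least $RL^4/4$. For \eqref{eq:bottom}, let $v_+$ be the first $\iota$ coordinates of $v$. Poisson summation gives
$$\sum_{c\in a+R\Z^\iota}\omega_ce^{iv\cdot c}=(2\pi L^2)^{\iota/2}\sum_{k\in\Z^\iota}e^{2\pi ik\cdot a/R}\,e^{-L^2|Rv_+-2\pi k|^2/2}.$$
The term $k=0$ does not depend on $a$. If $|v_+|_\infty\leq\pi/R$, the other terms total $O(\delta_n)$. On the domain of integration of $K$, \eqref{eq:psi} gives
$$|e^{h\psi(iv)}|\leq\exp\Big(-h|v_+|^2/4+h\sum_{j>\iota}v_j^2\Big)\leq Ce^{-h|v_+|^2/4}.$$
This factor is bounded, and it is $O(e^{-L^2})$ if $|v_+|_\infty>\pi/R$. This proves \eqref{eq:bottom}.

\emph{Step 2: integers.} Put
$$\tau_a(u)=e^{h(u)}H_a(u),\qquad F_a(u)=\lfloor f(\tau_a(u))\rfloor,\qquad S_a(u)=\sum_bg_bF_a(u-b).$$
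By \eqref{eq:rec} and \eqref{eq:slow}, Lemma \ref{lem:round} applies to the numbers $\tau_a(u-b)$. So $0\leq S_a(u)\leq C\tau_a(u)^{1-\alpha}$. Also, $F_a(u)=0$ unless $\tau_a(u)\geq1/M$, which requires $h(u)\geq-C\ln L$.

\emph{Step 3: truncation.} Let
$$B=\{u\in\Z^D:-L\leq h(u)\leq2R^2L^2,\ |w(u)|_\infty\leq RL^4\}.$$
Let $\tilde F_a$ equal $F_a$ on $B$ and $F_0$ outside $B$. For $u\in B+E$, define
$$P_a(u)=\sum_bg_b\tilde F_a(u-b)+\beta(u),\qquad\beta(u)=\lfloor n^{1-2m}e^{h(u)}\rfloor,$$
and put $P_a(u)=0$ elsewhere. Then
$$P_a-P_0=g\cdot\sum_{u\in B}(F_a(u)-F_0(u))z^u.$$
We claim that on $B+E$,
\begin{equation}\label{eq:sandwich}
S_a(u)\leq P_a(u)\leq S_a(u)+2\beta(u).
\end{equation}

This is immediate if all the points $u-b$ lie in $B$, or if $F_a$ and $F_0$ vanish at all of them. Otherwise, these points are within a bounded distance of the boundary of $B$, and not near the face $h=-L$. So \eqref{eq:side} or \eqref{eq:bottom} holds at all of them. Since $0\leq f'\leq M$, we get
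$$|P_a(u)-S_a(u)-\beta(u)|\leq C(1+\delta_ne^{h(u)}).$$
Moreover, $n^{-2m}e^{h(u)}\geq1/C$. Under \eqref{eq:side} this holds because some $F_a(u-b)$ or $F_0(u-b)$ is nonzero, and under \eqref{eq:bottom} it is obvious. Hence the last bound is at most $\beta(u)$, which proves \eqref{eq:sandwich}. The $P_a$ are therefore equivalent patterns.

\emph{Step 4: estimates.} By \eqref{eq:sandwich}, $\mu$ vanishes where $h<-C\ln L$, and
$$p^uP_a(u)\leq CH_a(u)^{1-\alpha}e^{-\alpha h(u)}+2n^{1-2m}.$$
If $h\leq L^2$, then $V_j\leq2L^8$ for $j\leq\iota$. So \eqref{eq:H} and the subadditivity of $x^{1-\alpha}$ give
$$\sum_aH_a^{1-\alpha}\leq1+C\sum_{c\in\Z^\iota}\Gamma(c-w,-h)^{1-\alpha}\leq L^C.$$
If $h>L^2$, then $e^{-\alpha h}$ is smaller than every fixed power of $1/n$. In both cases,
\begin{equation}\label{eq:mubound}
\mu(u)\leq L^Ce^{-\alpha h(u)}+3R^\iota n^{1-2m}.
\end{equation}
This gives the first bound in \eqref{eq:mu}.

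For a large constant $C_1$, at least $R^d/C$ lattice points satisfy $|w|_\infty\leq R$ and $1\leq h\leq C_1$. For such a point, let $c\in\Z^\iota$ be nearest to the first $\iota$ coordinates of $w$, and let $a\equiv c\pmod R$. Then $H_a(u)\geq\frac12$ by \eqref{eq:H}. So $\tau_a(u)\geq1$ and $P_a(u)\geq1$. This gives the second bound.

Finally, each unit interval of depths contains $O(R^dL^{4d})$ points of $B+E$. For a large constant $C_2$, the first term of \eqref{eq:mubound} thus contributes $O(R^d)$ to the sum of $\mu|h|$ over $h>C_2\ln L$. The second term contributes $o(1)$, since $|B+E|\leq n^{D/2}$ and $|h|\leq\sqrt n$. The remaining points contribute $O(Z\ln L)$. This gives the third bound.
\end{IEEEproof}

\subsection{The Scheme}

Partition $\Z^D$ into cubes of side $s=\lfloor\sqrt nL^{-5}\rfloor$. Call a cube \emph{typical} for a die if it contains a type that is typical for that die. An assignment of outputs to the sequences whose types lie in a cube is \emph{balanced} if outputs of equal length receive equal probability under every die in $\Theta$.

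\begin{Lemma}\label{lem:cube}
Let a cube be typical for some $p\in\mathcal C$. It has a balanced assignment with the following property. Under every $p'\in\Theta$ for which the cube is typical, the expected gain, given that $T(X)$ lies in the cube, is at least
$$\frac{\iota(p)}4\log n-C\log\log n.$$
\end{Lemma}

\begin{IEEEproof}
A unit step inside the cube changes $N_Tp^T$ by a factor $1+O(L/\sqrt n)$. Also, $|p'-p|=O(L/\sqrt n)$. So for $T,T'$ in the cube,
\begin{equation}\label{eq:flat}
\frac{N_{T'}p^{T'}}{N_Tp^T}=1+O(L^{-4}),\qquad\frac{(p')^{T'-T}}{p^{T'-T}}=1+O(L^{-4}).
\end{equation}

Take the patterns of Lemma \ref{lem:patterns}. Let $U$ be a fixed power of $L$ with $U\geq L^4\max\mu$. For large $n$ we have $U\leq Z$. Among the types $T$ for which $T+\operatorname{supp}\mu$ lies in the cube, select each one independently with probability $U/Z$. Define the load of a type $T'$ as
$$\frac1U\sum_{T\text{ selected}}\mu(T'-T).$$
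It is a sum of independent terms in $[0,L^{-4}]$, and its mean is at most $1$. Since $R^2L^2/s=O(L^{-3})$, the mean equals $1$ for all but a fraction $O(L^{-3})$ of the types in the cube. By Bernstein's inequality, a load differs from its mean by more than $1/L$ with probability at most $2e^{-L^2/3}$. Fix a selection for which this happens for no type.

For each selected $T$ and each $a$, form
$$k_T=\lfloor(1-2/L)N_T/U\rfloor$$
copies of $P_a$ at $T$. By \eqref{eq:flat}, the number of sequences of type $T'$ that they require is
$$\sum_{T\text{ selected}}k_T\,\mu(T'-T)\,p^{T-T'}=\big(1-2/L+O(L^{-4})\big)N_{T'}\cdot\operatorname{load}(T')\leq N_{T'}.$$
So all the copies can be chosen disjoint. They cover a fraction $1-O(1/L)$ of the probability of the cube under $p'$.

For each selected $T$, apply Elias's rule to the $R^\iota k_T$ copies at $T$. Then apply it to the unused sequences of each type. This assignment is balanced.

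Condition on the union of the copies at $T$. The mean output length is at least
$$\log(R^\iota k_T)-2\geq\log N_T+\frac\iota4\log n-O(\log L).$$
By \eqref{eq:flat}, the type is $T+u$ with conditional probability $(1+o(1))\mu(u)/Z$, and
$$\log N_{T+u}=\log N_T+h(u)\log e+o(1).$$
By \eqref{eq:mu}, the mean gain is therefore at least $\frac\iota4\log n-O(\log L)$.

If a fraction $\theta$ of some type is unused, those sequences contribute at least $\theta(\log\theta-2)\geq-3$ to the mean gain of that type. Combining the two contributions proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:scheme}}

Write $\Theta^\circ$ as the union of compact sets $\mathcal C_1\subset\mathcal C_2\subset\cdots$. Choose $n_1<n_2<\cdots$ so that, for $n\geq n_j$, Lemma \ref{lem:cube} holds for $\mathcal C_j$ and its lower bound is nonnegative. The extractor $\Psi_n$ treats each cube as follows.
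\begin{enumerate}
\item Find the least $j$ with $n_j\leq n$ such that the cube is typical for some die of $\mathcal C_j$.
\item If there is such a $j$, fix such a die and use the assignment of Lemma \ref{lem:cube}.
\item Otherwise, use Elias's algorithm on the cube.
\end{enumerate}
Every assignment is balanced, so $\Psi_n$ is an extractor for $\Theta$.

Let $p$ be generic. The cubes that are not typical for $p$ contribute $o(1)$ to the expected gain. On every typical cube, the conditional gain is at least $-2$. This suffices if $\nu(p)=0$.

If $\nu(p)>0$, then $p\in\mathcal C_j$ for some $j$. For large $n$, every cube that is typical for $p$ is treated with a die of $\mathcal C_j$ at distance $O(L/\sqrt n)$ from $p$. That die has the same index as $p$. So the expected gain is at least $\frac{\nu(p)}4\log n-O(\log\log n)$. The theorem follows from \eqref{eq:types} and \eqref{eq:gain}.
\hfill$\blacksquare$

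\section{Optimality}
\label{sec:opt}

In this section, we prove Theorem \ref{thm:opt}. Fix a generic $p$ and an extractor $\Psi$, and write $Y=\Psi(X)$ and $T=T(X)$. We condition only on outputs of positive probability.

By Lemma \ref{lem:div}, $A_y-A_{y'}$ vanishes at every zero of $g$ in $(\mathbb C\setminus\{0\})^D$ when $|y|=|y'|$. Hence, if $\Phi(u)$ is a superposition of functions $e^{\xi\cdot u}$ with $G(\xi)=0$, then for every $T_0$,
\begin{equation}\label{eq:test}
\E[\Phi(T-T_0)\mid Y=y]\quad\text{depends only on }|y|.
\end{equation}
We will take $\Phi$ almost positive and concentrated. A sequence that carries much of the probability of one output then forces all outputs of that length to put probability near its type.

\subsection{A Bound for Individual Sequences}

Define the loss of a sequence as $\Lambda(x)=-\log P(x)-|\Psi(x)|$. Since $P(x)\leq2^{-|\Psi(x)|}$, the loss is nonnegative. Its mean is the redundancy.

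Call $x$ \emph{good} if its type is typical and $\Lambda(x)\leq m\log n$. Suppose that $x$ is good, with type $T_0$ and output length $\ell$. Every sequence with output length $\ell$ has probability at most $2^{-\ell}\leq n^mP(x)$. So
\begin{equation}\label{eq:oneside}
h(T-T_0)\geq-mL\quad\text{on the event }|Y|=\ell.
\end{equation}
This bound is one-sided, and that is why the direction of bending matters.

\begin{Lemma}\label{lem:local}
There are nonnegative functions $\Gamma^*$ and $W$ on $\Z^D$ with the following properties. First, $\E W(T)\leq e^{-L^2/C}$. Second, for every interval $I$ of length $mL$,
\begin{equation}\label{eq:volume}
\sum_{u:h(u)\in I}\Gamma^*(u)\leq L^Cn^{\nu(p)/4}.
\end{equation}
Third, if $x$ is good, with type $T_0$ and output $y$ of length $\ell$, then $\pi=P[X=x\mid Y=y]$ satisfies
\begin{equation}\label{eq:local}
\pi\leq C\,\E\big[\Gamma^*(T-T_0)+W(T)\,\big|\,|Y|=\ell\big]+C\,\E[W(T)\mid Y=y].
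\end{equation}
\end{Lemma}

\begin{IEEEproof}
\emph{Case 1: $p$ does not return.} Use the kernel with $\sigma_j=n^{-1/4}L^{-2}$ for $j\leq\iota$ and $\sigma_j=L^{-4}$ for $j>\iota$. Put $\Phi(u)=K(w(u),h(u))$. By \eqref{eq:chart}, it satisfies \eqref{eq:test}.

Lemma \ref{lem:kernel} applies when $-mL\leq h\leq\sqrt nL^2$. Let $\Gamma^*(u)=\Gamma(w(u),h(u))$ in this range, and let $\Gamma^*(u)=0$ outside it. A unit cube in the coordinates $(w,h)$ contains $O(1)$ lattice points. So the sum of $\Gamma^*$ over a unit interval of depths is $O(\prod_j\sigma_j^{-1})$, which gives \eqref{eq:volume}.

Suppose that $|Y|=\ell$. If $T$ is typical, then $h(T-T_0)$ is in the above range, by \eqref{eq:oneside}. For atypical $T$, we bound the integrand of $K$ directly. By \eqref{eq:psi},
$$-\operatorname{Re}\psi(iv)\leq\sum_{j\leq\iota}v_j^2=O(n^{-1/2}L^{-2}),\qquad|\psi(iv)|=O(L^{-6}).$$
Use the first bound when $h\geq0$, and the second with \eqref{eq:oneside} when $h<0$. This gives $|\Phi(T-T_0)|\leq2e^{\Delta}$, where $\Delta=\max_{i\leq D}|T_i-np_i|/\sqrt n$. Put
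$$W(T)=Ce^{-L^2/4}+2e^{\Delta}\mathbf 1\{\Delta>L\}.$$
Hoeffding's inequality gives the required bound on $\E W$. On the event $|Y|=\ell$,
$$-W(T)\leq\Phi(T-T_0)\leq2\Gamma^*(T-T_0)+W(T).$$
Since $\Phi(0)\geq\frac12$, we obtain
$$\pi/2-\E[W\mid Y=y]\leq\E[\Phi(T-T_0)\mid Y=y]=\E\big[\Phi(T-T_0)\,\big|\,|Y|=\ell\big],$$
and \eqref{eq:local} follows.

\emph{Case 2: $p$ returns.} Let $\eta_*>0$ be a zero of $\gamma$, of multiplicity $k$. By the Weierstrass preparation theorem, for small $\zeta$ the equation $G(J\zeta-\eta\lambda)=0$ has $k$ roots $\eta_1(\zeta),\ldots,\eta_k(\zeta)$ near $\eta_*$. They satisfy $|\eta_j-\eta_*|\leq C|\zeta|^{1/k}$, and $\sum_je^{-t\eta_j(\zeta)}$ is holomorphic in $\zeta$. With $\sigma=L^{-4k}$, define
$$\Phi(u)=(2\pi)^{-d/2}\int_{[-L,L]^d}e^{i\sigma\xi\cdot w(u)-|\xi|^2/2}\;\frac1k\sum_{j=1}^ke^{-h(u)\eta_j(i\sigma\xi)}\,d\xi.$$
This function satisfies \eqref{eq:test}.

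On the polydisc of Lemma \ref{lem:contour}, we have $\eta_j(i\sigma\xi)-\eta_*=O(L^{-3})$. So for $-mL\leq h\leq L^2$, that lemma gives
$$\Phi=e^{-\eta_*h}\Big((1+O(1/L))e^{-\sigma^2|w|^2/2}+O(e^{-L^2/4})\Big).$$
For $h>L^2$, we have $|\Phi|\leq e^{-\eta_*L^2/2}$. Let $\Gamma^*$ be the indicator of $|w|\leq L/\sigma$. It satisfies \eqref{eq:volume} with $\nu=0$. For a suitable constant function $W=e^{-L^2/C}$,
$$-W\leq\Phi\leq2e^{-\eta_*h}\Gamma^*+W\qquad\text{whenever }h\geq-mL.$$

Let $y'$ be any output of length $\ell$, and put $\pi'=\E[\Gamma^*(T-T_0)\mid Y=y']$. Given $Y=y'$, a sequence of type $T_0+u$ with this output has probability $\pi e^{-h(u)}$. If $\Gamma^*(u)=1$, this is at most $\pi'$, so $e^{-h(u)}\leq\pi'/\pi$. Hence \eqref{eq:test} gives
$$\pi/2-W\leq\E[\Phi(T-T_0)\mid Y=y']\leq2(\pi'/\pi)^{\eta_*}\pi'+W.$$
It follows that $\pi\leq8W$ or $\pi\leq8\pi'$. Averaging the inequality $\pi\leq8\pi'+8W$ over $y'$ gives \eqref{eq:local}.
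\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:opt}}

Put $\rho=D/2-\nu(p)/4$. Since $P[Y=y]=2^{-\ell}P[|Y|=\ell]$, multiplying \eqref{eq:local} by $P[|Y|=\ell]$ gives
$$2^{-\Lambda(x)}\leq C\,\E\big[\Gamma^*(T-T(x))\mathbf 1\{|Y|=|\Psi(x)|\}\big]+C\,\E W+C\,\E[W\mid Y=\Psi(x)].$$
Multiply by $P(x)$ and sum over the good sequences. The last two terms contribute at most $2C\,\E W$. The first contributes at most
$$C\max_{T',\ell}\ \sum_{x\text{ good},\ |\Psi(x)|=\ell}P(x)\,\Gamma^*(T'-T(x)).$$
The sequences in this sum satisfy $\ell\leq-\log P(x)\leq\ell+m\log n$. So the depths of their types lie in an interval of length $mL$. By \eqref{eq:types} and \eqref{eq:volume},
$$\E\big[2^{-\Lambda(X)}\mathbf 1\{X\text{ good}\}\big]\leq L^Cn^{-\rho}.$$

Let $\theta=\rho\log n-(C+1)\log L$. A sequence with a typical type and $\Lambda\leq\theta$ is good. By Markov's inequality,
$$P[\Lambda(X)\leq\theta]\leq1/L+O(e^{-2L^2}).$$
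Since $\Lambda\geq0$, we conclude that
$$\Red(\Psi,p)\geq\theta(1-2/L)=\rho\log n-O(\log\log n).$$
This completes the proof.
\hfill$\blacksquare$

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to $O(\log\log n)$, the optimal redundancy of generating exactly unbiased bits from $n$ rolls, at almost every die of a connected real-analytic hypersurface. For an algebraic hypersurface that is not multiplicative, the coefficient of $\log n$ is $\frac{m-1}2-\frac\nu4$. Unlike the corresponding coefficient in data compression, it is not determined by the number of parameters, and it can change from one die to another within the same family.

The lower bound usually holds even if the die is known completely. There are countably many integer polynomials, so at almost every $p\in\Theta$, each one that vanishes at $p$ vanishes on all of $\Theta$. An extractor for such a die alone is therefore an extractor for $\Theta$. This is the analogue of \cite[Corollary 1]{SW}.

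The results are asymptotic, and we have not tried to make the scheme practical. We have not treated nongeneric dice, or the generation of a prescribed number of bits as in \cite{ZB,SW}. With two or more equations, the form $Q_p$ becomes vector-valued, and we do not know a general formula.

\end{document}
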